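# Sharp Settling-Time and Tracking Bounds for LPNN-LCA Networks in Sparse Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis pursuit recovers a sparse signal from a measurement matrix and an observation. Wang, Feng and Leung showed that an analog network, built from the Lagrange programming neural network (LPNN) and the locally competitive algorithm (LCA), solves this problem from every initial state. Their theorem gives no rate, and it assumes an ideal circuit and a constant observation. We remove these restrictions for every measurement matrix of full row rank, with constants independent of the observation and the initial state. We bound the settling time and show that the bound survives small disturbances, delays and fixed-step discretization. When the observation moves at a small speed $\nu$ and the disturbance has a small size $\delta$, the output error after an initial transient is $O(1/t+\sqrt\nu+\delta)$. Each of the three terms has the optimal order for every matrix. The main tool is an $O(1/t+\delta)$ bound on the optimality residual of the current state, valid for every separable convex penalty.

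## I. Introduction

Many tasks in imaging, communication and data analysis ask for a sparse vector $x\in\mathbb R^n$ with $\Phi x=b$. Here $b\in\mathbb R^m$ is the observation, and $\Phi\in\mathbb R^{m\times n}$ has rank $m<n$. The standard convex model is basis pursuit (BP):
$$\min\|x\|_1\quad\text{s.t.}\quad\Phi x=b.\tag{1}$$

Analog networks are designed to solve such problems in real time. LPNN [1] handles smooth constrained problems, and LCA [2] handles unconstrained $l_1$-penalized ones. Feng et al. [3] combined them into a locally convergent network for (1). Wang, Feng and Leung [4] then modified the multiplier dynamics; see also [5]. Their main result [4, Theorem 2] states that the modified network is stable in the sense of Lyapunov and converges globally to a solution of (1).

Quantitative results are available for related dynamics. One group concerns fixed data. Ozaslan, Patrinos and Jovanović [6] prove semi-global exponential stability of a primal-dual flow with polyhedral terms, and Saoud [7] does so for a LASSO flow under margin and rank conditions. Centorrino et al. [8] obtain linear-exponential convergence and local input-to-state stability when there is a unique, locally contracting equilibrium. For the primal-dual hybrid gradient method on linear programs, Lu and Yang [9] prove an $O(1/\sqrt k)$ residual bound and a linear rate after an identification stage. An $O(1/k)$ residual can be obtained by adding Halpern anchoring, which changes the algorithm [10].

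A second group concerns disturbed or moving data. Richert and Cortés [11] prove integral input-to-state stability of a flow for linear programs, and they show that input-to-state stability is impossible in general. Tracking bounds are known under strong convexity [12], and for LCA under a restricted isometry condition [13].

These results leave three questions open. (i) How fast does the network of [4] settle, uniformly over all observations? (ii) How large an error does a persistent disturbance cause? (iii) Can the network follow a moving observation? The last question is delicate because the multiplier of (1) can jump when the support of the solution changes. In general there is no continuous curve of equilibria to follow.

We answer these questions for the network of [4], for its augmented variant, and for the earlier LPNN-LCA network. We assume no uniqueness, strict complementarity or restricted isometry. Let $d_0$ be the initial distance to the equilibria. Let $\omega(b)$ be the smallest nonzero amplitude in a vertex solution of (1), capped at $1$.

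* The output stays within $\varepsilon$ of the solution set after time
$$C\Big(d_0+\frac1{\max\{\varepsilon,\omega(b)\}}+\log\frac1\varepsilon\Big),\tag{2}$$
even under disturbances of size $c\varepsilon$ and small relative errors (Theorem 2).
* If $b$ moves at speed at most $\nu$ and the disturbance is at most $\delta$, with $\nu+\delta\le c$, then at every time $t\ge C(1+d_0)$ the output error is at most
$$C\big(1/t+\sqrt\nu+\delta\big)\tag{3}$$
(Theorem 3).
* For every separable convex penalty that admits a KKT point, the KKT residual of the current state is at most $C(d_0/t+\delta)$, without averaging, anchoring or restarts (Theorem 1).

For each network, the constants depend only on $\Phi$. They come from compactness and finiteness arguments and may grow very quickly with $n$. Our optimality claims concern the dependence on the other quantities.

Section II recalls the networks and some polyhedral facts. Section III develops a switched linear model and proves that its trajectories have finite length. Section IV contains the stability theorems, Section V gives matching lower bounds, and Section VI concludes.

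## II. Background

### A. Notation

The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the Euclidean norm, and $s_+=\max\{s,0\}$. We put $K=\Phi^T\Phi$ and $G=\Phi\Phi^T$. The letters $c$ and $C$ denote positive constants that depend only on $\Phi$ and on the two network parameters $\rho,\gamma$ defined below. Constants without an index may change from line to line.

### B. LPNN-LCA Framework

The state is $w=(u,\lambda)\in\mathbb R^n\times\mathbb R^m$. The output is $x=T(u)$, where $x_i=T_i(u_i)$. Unless stated otherwise, $T_i$ is the soft threshold $T_i(s)=\operatorname{sign}(s)(|s|-1)_+$. In that case $x=T(u)$ is equivalent to $u-x\in\partial\|x\|_1$. Define
$$M=x-u-\Phi^T\lambda,\qquad N=\Phi x-b.\tag{4}$$
Fix $\rho\ge0$ and $\gamma\ge|1-\rho|$. We study
$$\dot w=F_b(w)+e(t),\qquad F_b(w)=(M-\rho\Phi^TN,\;N+\gamma\Phi M),\tag{5}$$
where the disturbance $e$ is measurable and locally bounded. We write $F$ when $b$ is clear. This map is globally Lipschitz, so (5) has a unique locally absolutely continuous solution from each initial state.

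The network of [4, Theorem 2] is $(\rho,\gamma)=(0,1)$. The augmented variant, proposed in [4] without a stability proof, is $(1,1)$. The earlier LPNN-LCA network is $(1,0)$. In the variables $(u+\Phi^T\lambda,\lambda)$, the last one is a proximal saddle flow of the type shown to converge globally in [14].

The linear map $(M,N)\mapsto F$ is injective, because $F=0$ gives $(I+\gamma\rho G)N=0$. Therefore
$$c\|F(w)\|\le\|M\|+\|N\|\le C\|F(w)\|.\tag{6}$$
Thus $\|F\|$ measures the KKT residual, and the equilibria correspond exactly to the KKT pairs. We denote the set of equilibria by $W(b)$ and the solution set of (1) by $X(b)$.

The proof in [4] asserts that the squared distance to an equilibrium $(u^*,\lambda^*)$ has a strictly negative derivative at every other state. For $b\ne0$, that derivative vanishes at the non-equilibrium state $(u^*+T(u^*),\lambda^*)$. We therefore do not rely on that theorem.

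### C. Polyhedral Error Bounds

We use Hoffman's theorem [15]: *for every matrix $A$ there is a constant $H$ such that $\operatorname{dist}(y,\{y':Ay'\le a\})\le H\|(Ay-a)_+\|$ for all $y$ and all $a$ for which the set is nonempty.* Equations are treated as pairs of inequalities.

Let $\operatorname{val}(b)$ be the optimal value of (1). The polytope $X(b)$ is described by $\Phi x=b$ and $\sigma^Tx\le\operatorname{val}(b)$ for all $\sigma\in\{\pm1\}^n$. Hence
$$\operatorname{dist}(y,X(b))\le C\big(\|\Phi y-b\|+(\|y\|_1-\operatorname{val}(b))_+\big).\tag{7}$$
Since $\operatorname{val}$ is a norm on $\mathbb R^m$, this gives the classical Lipschitz property
$$\operatorname{dist}(y,X(b))\le C\|b-b'\|\qquad\text{for }y\in X(b').\tag{8}$$
By linear programming duality, every $x^*\in X(b)$ is the output of an equilibrium. Every equilibrium satisfies $\|u^*-x^*\|_\infty=\|\Phi^T\lambda^*\|_\infty\le1$, so $\|\lambda^*\|\le C$. Consequently
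$$\operatorname{dist}(w,W(b))\le\operatorname{dist}(w,W(b'))+C(1+\|b-b'\|).\tag{9}$$
Finally, $\omega(b)$ is the minimum of $1$ and the moduli of all nonzero entries of all vertices of $X(b)$.

## III. Development of the Switched Model

### A. The Linear Time-Varying System

In this section, each $T_i$ may be any nondecreasing $1$-Lipschitz function. Let $\mathcal D$ be the set of diagonal matrices with entries $D_i\in[0,1]$. For $p=(a,l)\in\mathbb R^n\times\mathbb R^m$ and $D\in\mathcal D$, put
$$h=-\Phi^Tl,\qquad \xi=a-h,\qquad z=Da-\xi=Dh-(I-D)\xi,$$
and define
$$A_Dp=(z-\rho KDa,\;\Phi Da+\gamma\Phi z).$$
Taking the $D_i$ to be secant slopes of the $T_i$, we obtain
$$F(w)-F(w')=A_D(w-w'),\tag{10}$$
with $D$ depending measurably on $(w,w')$. Since $Da=\xi+z$, we also have
$$A_Dp=L_0p+L_1z,\qquad L_0p=(-\rho K\xi,\Phi\xi),\qquad L_1z=\big((I-\rho K)z,(1+\gamma)\Phi z\big).\tag{11}$$
Define
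$$\Gamma_D(p)=\sum_{i=1}^n\big(D_ih_i^2+(1-D_i)\xi_i^2\big).$$
By convexity of the square, $\|z\|^2\le\Gamma_D(p)$. The first lemma extends the Lyapunov computation of [4] to the whole family (5).

**Lemma 1**: *There is an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^{n+m}$, depending only on $\Phi,\rho,\gamma$, such that $\langle p,A_Dp\rangle\le-\Gamma_D(p)$ for all $p$ and all $D\in\mathcal D$.*

Proof: Let $B=(I+\gamma K)^{-1}$ and $Z=I+(1+\gamma-\rho)K\succeq I$. The matrices
$$P=(2I-B)Z^{-1},\qquad R=(I+\gamma G)^{-1}(I+\gamma\rho G)^{-1}$$
are symmetric positive definite. Put $\zeta=l-\gamma\Phi a$. Then $a=B(\xi-\Phi^T\zeta)$, so $(\xi,\zeta)$ are linear coordinates for $p$. Define the inner product by $\langle p,p\rangle=\xi^TP\xi+\zeta^TR\zeta$.

With $y=Da$, the coordinates of $A_Dp$ are $Zy-B^{-1}\xi$ and $(I+\gamma\rho G)\Phi y$. Using $(I+\gamma G)^{-1}\Phi=\Phi B$, we get
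$$\langle p,A_Dp\rangle=\xi^T(2I-B)y-\xi^TPB^{-1}\xi+y^T(B\xi-a).$$
Since $\gamma+\rho\ge1$, we have $PB^{-1}=(I+2\gamma K)Z^{-1}\succeq I$. The right side is therefore at most
$$(2\xi-a)^Ty-\|\xi\|^2=(\xi-h)^TD(\xi+h)-\|\xi\|^2=-\Gamma_D(p).\qquad\blacksquare$$

We write $|p|$ for the norm of this inner product and use a star for adjoints. This norm is equivalent to $\|p\|$. For a measurable signal $D(t)\in\mathcal D$, let $U(t,s)$ be the transition matrix of $\dot p=A_{D(t)}p$. By Lemma 1, $U(t,s)$ and its adjoint are nonexpansive for $t\ge s$.

### B. Properties Analysis

Let $\varphi_1,\dots,\varphi_{2n+m}$ be the linear functionals $h_i$, $\xi_i$ and $(\Phi\xi)_k$ of $p$. Let $\theta(D)$ assign to them the weights $D_i$, $1-D_i$ and $1$, respectively. For $\theta\in[0,1]^{2n+m}$, put
$$\ell_\theta(p)=\sum_j\theta_j|\varphi_j(p)|,\qquad Q_\theta(p)=\sum_j\theta_j\varphi_j(p)^2.$$
The functions $\ell_\theta$, $Q_\theta^{1/2}$ and $\Gamma_D^{1/2}$ are seminorms bounded by $C|p|$, and $\ell_\theta\le CQ_\theta^{1/2}$.

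The dissipation in Lemma 1 does not contain $\Phi\xi$. The next lemma recovers this term over one unit of time, however fast $D(t)$ switches.

**Lemma 2**: *There is a constant $\Lambda\ge1$, depending only on $\Phi,\rho,\gamma$, with the following property. Let $D:[0,1]\to\mathcal D$ be measurable, $U=U(1,0)$ and $\theta=\int_0^1\theta(D(t))\,dt$. Then, for all $p$,*
$$\int_0^1|A_{D(t)}U(t,0)p|\,dt+\int_0^1|A_{D(t)}^*U(1,t)^*p|\,dt\le\Lambda\ell_\theta(p).\tag{12}$$
*Moreover, for both $V=U$ and $V=U^*$,*
$$|p-Vp|\le\Lambda\ell_\theta(p),\qquad Q_\theta(p)\le\Lambda\big(|p|^2-|Vp|^2\big).\tag{13}$$

Proof: We first show that
$$|A_Dp|+|A_D^*p|\le C\ell_{\theta(D)}(p).\tag{14}$$
The bound for $A_D$ follows from (11). Since $A_D+A_D^*$ is negative semidefinite, $A_Dp=0$ implies $(A_D+A_D^*)p=0$, and hence $A_D^*p=0$. So $A_D^*$ vanishes on the kernel of the seminorm $\ell_{\theta(D)}$. This proves (14) for the finitely many $D$ with entries in $\{0,1\}$. Every other $D$ is a convex combination of these, and both $A_D$ and $\ell_{\theta(D)}$ are affine in $D$. Thus (14) holds on $\mathcal D$.

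Let $p(t)=U(t,0)p$. From $p(t)-p=\int_0^tU(t,s)A_{D(s)}p\,ds$ we get $|p(t)-p|\le C\ell_\theta(p)$. Integrating $|A_{D(t)}p(t)|\le|A_{D(t)}p|+C|p(t)-p|$ bounds the first integral in (12). The same argument bounds the second, because $s\mapsto U(1,1-s)^*p$ solves the system with matrix $A^*_{D(1-s)}$. The first inequality of (13) follows from (12).

For the second inequality, take $V=U$ first and put $\kappa^2=|p|^2-|Up|^2$. Lemma 1 gives
$$\int_0^1\|z(t)\|^2dt\le\int_0^1\Gamma_{D(t)}(p(t))\,dt\le\kappa^2.$$
Let $\bar p(t)=\exp(tL_0)p$, with components $\bar h(t)$ and $\bar\xi(t)$. By (11), $|p(t)-\bar p(t)|\le C\kappa$ on $[0,1]$. Hence
$$\int_0^1\Gamma_{D(t)}(\bar p(t))\,dt\le C\kappa^2.\tag{15}$$

The entries of $\exp(tL_0)$ span a finite-dimensional space $\mathcal V$ of analytic functions. For $v\in\mathcal V$ and measurable $\vartheta:[0,1]\to[0,1]$ with $\int_0^1\vartheta\ge1/2$, we claim that
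$$v(0)^2+v'(0)^2\le C\int_0^1\vartheta v^2.\tag{16}$$
Otherwise, by compactness, there are such weights $\vartheta_k$ and functions $v_k\in\mathcal V$ converging uniformly to some $v\ne0$, with $\int\vartheta_kv_k^2\to0$. Since $v$ has finitely many zeros in $[0,1]$, there is $\eta>0$ such that $v^2\ge\eta$ outside a set of measure at most $1/4$. Then $\int\vartheta_kv^2\ge\eta/4$, a contradiction.

Let $S=\{i:\int_0^1D_i\ge1/2\}$. Apply (16) to $(\bar h_i,D_i)$ for $i\in S$, and to $(\bar\xi_i,1-D_i)$ for $i\notin S$. Since $\bar h'(0)=-K\xi$, (15) gives
$$\|(K\xi)_S\|+\|\xi_{S^c}\|\le C\kappa.$$
The left side is a seminorm of $\xi$, and on its kernel $\|\Phi\xi\|^2=\xi^TK\xi=0$. There are finitely many sets $S$, so $\|\Phi\xi\|\le C\kappa$. It follows that $|L_0p|\le C\kappa$ and $|\bar p(t)-p|\le C\kappa$. Using (15) again,
$$Q_\theta(p)=\int_0^1\Gamma_{D(t)}(p)\,dt+\|\Phi\xi\|^2\le C\kappa^2.$$

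Now take $V=U^*$, and put $q=U^*p$ and $\kappa^2=|p|^2-|q|^2$. Since $\langle p,Uq\rangle=|q|^2$,
$$\kappa^2=|p-Uq|^2+\big(|q|^2-|Uq|^2\big).$$
The case already proved gives $Q_\theta(q)\le C\kappa^2$, and therefore $|q-Uq|\le C\kappa$. Thus $|p-q|\le C\kappa$ and $Q_\theta(p)\le C\kappa^2$. $\blacksquare$

Call a pair $(U,\theta)$ *admissible* if (13) holds for $V=U$ and $V=U^*$. The next lemma is modeled on two facts about a finite family of projections applied in arbitrary order. The orbits are bounded for affine subspaces [16], [17], and they have finite length for linear subspaces [18]. Our maps are not self-adjoint and our weights can be arbitrarily small, so we give a separate proof.

**Lemma 3**: *For every sequence of admissible pairs $(U_i,\theta_i)$ and every $p$,*
$$\sum_{i\ge1}\ell_{\theta_i}(U_{i-1}\cdots U_1p)\le C|p|.$$

Proof: We first show that all orbits from $0$ are bounded by one constant, when each step has the form
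$$p^+=Vp+v,\qquad (V,\theta)\text{ admissible},\qquad|\langle v,\cdot\rangle|\le\ell_\theta(\cdot).\tag{17}$$

Let $\mathcal E$ be the finite family of intersections of kernels of the $\varphi_j$, including the whole space. Let $\Pi_E$ be the projection onto $E\in\mathcal E$ that is orthogonal for $\langle\cdot,\cdot\rangle$. Let $\sigma>0$ be the smallest norm of a nonzero restriction $\varphi_j|_E$. For numbers $0=r_0<r_1<\dots<r_{n+m}$ to be chosen below, define
$$\psi(p)=\max_{E\in\mathcal E}\big(|\Pi_Ep|^2+r_{\operatorname{codim}E}^2\big).$$
We claim that $\psi(p^+)\le\psi(p)$. Suppose not. Let $E$ attain the maximum at $p^+$, and put $k=\operatorname{codim}E$ and $q=\Pi_Ep^+$.

Comparing $E$ with the whole space gives $|p^+-q|\le r_k$. If $\varphi_j(q)\ne0$, comparing $E$ with $E\cap\ker\varphi_j$ gives
$$\varphi_j(q)^2\ge\sigma^2(r_{k+1}^2-r_k^2).\tag{18}$$

Put $y=Q_\theta(p)^{1/2}$. By (13) and (17), we have $|p-Vp|\le Cy$, $|v|\le C$ and $|\langle v,Vp\rangle|\le Cy$. Hence
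$$|p|^2\le\psi(p)<\psi(p^+)\le|p^+|^2+r_k^2\le|p|^2-y^2/\Lambda+Cy+C+r_k^2.$$
It follows that $y\le C(1+r_k)$, and then that $|p-q|\le C_0(1+r_k)$. The constant $C_0$ does not depend on the choice of the $r_k$.

Since $\langle q,q-Vq\rangle\ge\frac12(|q|^2-|Vq|^2)$, we obtain
$$\begin{aligned}\langle q,p-p^+\rangle&=\langle q,q-Vq\rangle+\langle q-V^*q,p-q\rangle-\langle q,v\rangle\\&\ge\sum_j\theta_j|\varphi_j(q)|\Big(\frac{|\varphi_j(q)|}{2\Lambda}-\Lambda C_0(1+r_k)-1\Big).\end{aligned}$$
Choose the $r_k$ recursively by
$$\sigma\sqrt{r_{k+1}^2-r_k^2}=2\Lambda\big(\Lambda C_0(1+r_k)+1\big).$$
By (18), every term of the sum is then nonnegative. Therefore
$$|\Pi_Ep|^2\ge|q|^2+2\langle q,p-p^+\rangle\ge|q|^2.$$
This gives $\psi(p)\ge\psi(p^+)$, a contradiction. The claim follows, and every orbit of (17) from $0$ satisfies $|p|^2\le\psi(0)\le r_{n+m}^2$.

We finish by duality. Let $p_i=U_{i-1}\cdots U_1p$. Let $v_i$ represent the functional $\sum_j\theta_{ij}\operatorname{sign}(\varphi_j(p_i))\varphi_j$. Given $J$, set $y_{J+1}=0$ and $y_i=U_i^*y_{i+1}+v_i$ for $i=J,\dots,1$. This is an orbit of (17), so
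$$\sum_{i=1}^J\ell_{\theta_i}(p_i)=\sum_{i=1}^J\langle v_i,p_i\rangle=\langle y_1,p\rangle\le r_{n+m}|p|.\qquad\blacksquare$$

**Lemma 4**: *Let $D(\cdot)$ be any measurable signal, $p(s)=U(s,0)p(0)$, and $t>0$. Let $e$ be bounded and measurable on $[0,t]$. Then*
$$\int_0^t|\dot p(s)|\,ds\le C|p(0)|,\tag{19}$$
$$\Big|\int_0^tU(t,s)A_{D(s)}e(s)\,ds\Big|\le C\sup_{[0,t]}|e|,\tag{20}$$
$$t\,|p(t)|\le C\max_{0\le s\le t}\Big|\int_0^sp(\tau)\,d\tau\Big|.\tag{21}$$

Proof: Extend $D$ by zero outside $[0,t]$. Cover $[0,t]$ by unit intervals starting at $0$. Then (12) and Lemma 3 give (19).

Next, cover $[0,t]$ by unit intervals going backward from $t$, and apply (12) and Lemma 3 to the adjoints. This gives $\int_0^t|A_{D(s)}^*U(t,s)^*q|\,ds\le C|q|$ for every $q$. Pairing the integral in (20) with $q$ proves (20).

Let $\Omega$ be the maximum in (21), and assume that $v=|p(t)|>0$. Since $|p(s)|$ is nonincreasing, the sets
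$$I_k=\{s\in[0,t]:2^kv\le|p(s)|\le2^{k+1}v\},\qquad k\ge0,$$
are intervals that cover $[0,t]$. By (19), applied from the left end of $I_k$, the arc length of $p$ on $I_k$ is at most $C2^kv$. So $I_k$ splits into at most $C$ intervals $I$, each carrying arc length at most $2^{k-1}v$. On each of them,
$$2\Omega\ge\Big|\int_Ip\Big|\ge2^{k-1}v\cdot\operatorname{length}(I).$$
Hence $\operatorname{length}(I_k)\le C2^{-k}\Omega/v$. Summing over $k$ proves (21). $\blacksquare$

## IV. Global Stability Analysis

Along a trajectory of (5), we write
$$f(t)=\|F_b(w(t))\|,\qquad f^\#(t)=\max_{(t-1)_+\le s\le t}f(s),\qquad d(t)=\operatorname{dist}(w(t),W(b)),$$
and $d_0=d(0)$. When the observation moves, $f(t)$ and $d(t)$ are computed with $b=b(t)$.

### A. Arbitrary Activation Functions

**Theorem 1**: *Let each $T_i$ be any nondecreasing $1$-Lipschitz function, and let $b$ be constant.*

*(a) If $W(b)\ne\emptyset$, then every trajectory satisfies*
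$$f(t)\le C\Big(\frac{d_0}{t}+\sup_{[0,t]}\|e\|\Big)\qquad\text{for all }t>0.\tag{22}$$
*If also $e=0$, then every equilibrium is Lyapunov stable and every trajectory converges to an equilibrium.*

*(b) If $\bar w$ is the undisturbed trajectory with $\bar w(0)=w(0)$, then*
$$\|w(t)-\bar w(t)\|\le C\max_{0\le s\le t}\Big\|\int_0^se(\tau)\,d\tau\Big\|.\tag{23}$$
*The constant $C$ does not depend on the functions $T_i$.*

Proof: (a) Let $\delta=\sup_{[0,t]}\|e\|$, and let $w^*$ be the equilibrium nearest to $w(0)$. By (10), $\Delta=w-w^*$ solves $\dot\Delta=A_D\Delta+e$ for some measurable signal. Hence
$$|w(s)-w^*|\le|w(0)-w^*|+\int_0^s|e|\le C(d_0+\delta t)\qquad(s\le t).\tag{24}$$

The function $x_i=T_i(u_i)$ is absolutely continuous. Almost everywhere it satisfies $\dot x_i=D_i\dot u_i$, with a measurable $D_i\in[0,1]$. For this second signal,
$$\frac d{ds}F(w)=A_{D(s)}\big(F(w)+e\big).\tag{25}$$
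Let $p(s)=U(s,0)F(w(0))$. By (20), $|F(w(s))-p(s)|\le C\delta$, and so $|\dot w-p|\le C\delta$. Together with (24), this gives $|\int_0^sp|\le C(d_0+\delta t)$ for $s\le t$. Now (21) yields (22).

If $e=0$, the distance $|w(t)-w^*|$ is nonincreasing for every equilibrium $w^*$, which proves stability. By (22), every cluster point of the bounded trajectory is an equilibrium. Taking such a point as $w^*$ proves convergence.

(b) Put $E(s)=\int_0^se$ and $\Delta=w-\bar w-E$. By (10), $\dot\Delta=A_D(\Delta+E)$ and $\Delta(0)=0$. Apply (20). $\blacksquare$

The proximal map of a closed proper convex function on $\mathbb R$ is nondecreasing and $1$-Lipschitz. Theorem 1 therefore covers every separable convex program with constraint $\Phi x=b$ that has a KKT point. Examples are linear programs and, with the matrix $[\Phi\;\,I]$, penalized basis pursuit denoising.

For $e=0$, (22) has the form of Brézis's estimate for subgradient flows [19], although (5) is not a gradient flow. Bounds of the form (23) were studied in [20] for subgradient flows of piecewise linear convex functions.

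We will use (22) through the following **halving rule**. There are constants $c_1,C_1$ such that, if $d\le R$ and $\|e\|\le c_1\beta$ on $[\tau,\infty)$ with $R,\beta>0$, then
$$f(t)\le\beta/2\qquad\text{for all }t\ge\tau+C_1R/\beta.\tag{26}$$
To see this, apply (22) on the interval $[t-C_1R/\beta,t]$.

### B. Settling Time for Basis Pursuit

We return to the soft threshold and put $g=u-x$, so that $\|g\|_\infty\le1$. The first lemma is a polyhedral error bound in the spirit of [21], with the dependence on $b$ made explicit.

**Lemma 5**: *For all $w$ and $b$,*
$$\operatorname{dist}(x,X(b))\le C\big(1+\operatorname{dist}(w,W(b))\big)\|F_b(w)\|.\tag{27}$$
*Moreover, there is a constant $c_0$ such that $\|F_b(w)\|\le c_0\omega(b)$ implies $\operatorname{dist}(w,W(b))\le C\|F_b(w)\|$.*

Proof: The set $\partial\|x\|_1$ is a face of the cube $[-1,1]^n$. It contains $g$, which lies within $\|M\|$ of the range of $\Phi^T$. The finitely many faces that miss this range have positive distance from it. So, if $\|F\|\le c$, there is a $\lambda'$ with
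$$g'=-\Phi^T\lambda'\in\partial\|x\|_1.$$
Then $x\in X(\Phi x)$, and (6) and (8) give
$$\operatorname{dist}(x,X(b))\le C\|N\|\le C\|F\|.\tag{28}$$
If $\|F\|>c$, then (27) follows from $\operatorname{dist}(x,X(b))\le\operatorname{dist}(w,W(b))$, which holds because $T$ is nonexpansive.

Now let $\|F\|\le c_0\omega(b)$. For small $c_0$, (28) gives a point $\bar x\in X(b)$ with $\|x-\bar x\|<\omega(b)/(n+1)$. Write $\bar x$ as a convex combination of at most $n+1$ vertices of $X(b)$. One of them, say $x'$, has weight at least $1/(n+1)$.

The $l_1$-norm is constant on the convex set $X(b)$, so no two solutions have opposite signs in any coordinate. Thus, if $x_i'\ne0$, then $\bar x_i$ has the sign of $x'_i$ and $|\bar x_i|\ge\omega(b)/(n+1)$. Therefore $x_i$ has that sign too. It follows that $g'\in\partial\|x'\|_1$, so $w'=(x'+g',\lambda')$ is an equilibrium.

Both $w$ and $w'$ lie in the polyhedron
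$$\big\{(\tilde u,\tilde\lambda):\ \operatorname{sign}(x_i)\tilde u_i\ge1\text{ if }x_i\ne0,\quad|\tilde u_i|\le1\text{ if }x_i=0\big\},$$
on which $F$ is affine. Apply Hoffman's theorem to these inequalities together with the equations $F=0$. The system is solvable, and its matrix depends only on the sign pattern of $x$. The point $w$ violates only the equations, by $\|F(w)\|$. This proves the second claim. $\blacksquare$

The next lemma shows that the state reaches a fixed neighborhood of the equilibria in linear time. It allows the observation to move.

**Lemma 6**: *There are constants $c_2\le1\le C_2$ with the following property. If $b(\cdot)$ is $c_2$-Lipschitz and $\|e(t)\|\le c_2(1+f^\#(t))$ for all $t$, then $d(t)\le C_2$ and $f(t)\le C_2$ for all $t\ge C_2(1+d_0)$.*

Proof: The constants $c,C$ in this proof do not depend on $c_2\le1$. Let $y=(\Phi u-b,\lambda)$. Since $g$ is bounded, we have $f\le C(1+\|y\|)$ and
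$$\dot y=Hy+O(1+\|e\|),\qquad H=\begin{pmatrix}-\rho G&-G\\ I&-\gamma G\end{pmatrix}.$$
In an eigenbasis of $G\succ0$, the matrix $H$ splits into $2\times2$ blocks with negative trace and positive determinant. Hence $\|\exp(tH)\|\le C\exp(-2\alpha t)$ for some $\alpha>0$. Also $\|y(0)\|\le C(1+d_0)$, because $\|y\|\le C$ at every equilibrium.

Put $\phi(t)=1+d_0\exp(-\alpha t)$ and $S(t)=\max_{s\le t}(1+\|y(s)\|)/\phi(s)$. The assumption gives $\|e(s)\|\le Cc_2S(t)\phi(s)$ for $s\le t$. Variation of constants then gives $S(t)\le C+Cc_2S(t)$. For small $c_2$, we conclude that
$$\|y(t)\|+f(t)\le C\phi(t),\qquad\|e(t)\|\le Cc_2\phi(t).\tag{29}$$
Note that $\phi\le2$ after time $t_0=d_0/\alpha$.

Let $\tilde u=u-\Phi^TG^{-1}(\Phi u-b)$, so that $\Phi\tilde u=b$. Put $r(t)=\operatorname{dist}(\tilde u(t),X(b(t)))$. By (8), $r$ is locally absolutely continuous. Let $x^*\in X(b(t))$ be the point nearest to $\tilde u(t)$. For $\tau>0$, (8) gives
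$$r(t+\tau)\le\|\tilde u(t+\tau)-x^*\|+Cc_2\tau.$$
The vector $\tilde u(t)-x^*$ lies in $\ker\Phi$. Modulo the range of $\Phi^T$, the derivative of $\tilde u$ equals $-g$ plus the first block of $e$. Hence, at almost every $t$ with $r(t)>0$,
$$\dot r\le-\frac{g^T(\tilde u-x^*)}{r}+Cc_2\phi.\tag{30}$$
In particular $\dot r\le C\phi$. Since $r(0)\le C(1+d_0)$, we get $r(t_0)\le C(1+d_0)$.

For $t\ge t_0$, (29) gives $\|\tilde u-u\|\le C$. Also $g^Tu\ge\|u\|_1-n$ and $g^Tx^*\le\operatorname{val}(b)$. By (7),
$$g^T(\tilde u-x^*)\ge\|\tilde u\|_1-\operatorname{val}(b)-C\ge cr-C.$$
For small $c_2$, (30) now gives $\dot r\le-c/2$ whenever $r$ exceeds a constant. So $r\le C$ after time $C(1+d_0)$. Finally, $d\le C(1+r+\|y\|)$ by the description of the equilibria in Section II-C. $\blacksquare$

We can now state the quantitative and robust form of [4, Theorem 2].

**Theorem 2**: *There are constants $c,C$, depending only on $\Phi,\rho,\gamma$, such that the following holds for every constant observation $b$, every initial state and every $\varepsilon\in(0,1]$. If*
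$$\|e(t)\|\le c\big(\varepsilon+f^\#(t)\big)\qquad\text{for all }t\ge0,\tag{31}$$
*then $\operatorname{dist}(x(t),X(b))\le\varepsilon$ and $f(t)\le\varepsilon$ for all*
$$t\ge C\Big(d_0+\frac1{\max\{\varepsilon,\omega(b)\}}+\log\frac1\varepsilon\Big).$$
*If $\|e(t)\|\le cf^\#(t)$ for all $t$, and in particular if $e=0$, then $w(t)$ converges to an equilibrium $w^\infty$, and*
$$\|w(t)-w^\infty\|\le C\exp\big(-(t-t_b)/C\big)\qquad\text{for }t\ge t_b=C\big(d_0+1/\omega(b)\big).$$

Proof: Take $c\le c_2$. By Lemma 6, both $d$ and $f$ are at most $C_2$ after time $t_1=C_2(1+d_0)$. By (27), we then have $\operatorname{dist}(x(t),X(b))\le C_3f(t)$ for a constant $C_3\ge1$. It remains to bring $f$ below $\varepsilon/C_3$. Decrease $c$ so that $c(C_3+1)\le c_1$.

Suppose that $f\le\beta$ on $[\tau,\infty)$, where $\tau\ge t_1$ and $\beta>\varepsilon/C_3$. By (31), $\|e\|\le c_1\beta$ on $[\tau+1,\infty)$. The halving rule with $R=C_2$ gives $f\le\beta/2$ after time $\tau+1+C/\beta$. If in addition $\beta\le c_0\omega(b)$, then Lemma 5 allows $R=C\beta$, and $f\le\beta/2$ already after time $\tau+C$.

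Apply this successively to the levels $\beta=2^{-j}C_2$ that exceed $\varepsilon/C_3$. There are at most $C(1+\log(1/\varepsilon))$ of them. The terms $C/\beta$ occur only for $\beta>\max\{\varepsilon/C_3,c_0\omega(b)\}$. They form a geometric series with sum at most $C/\max\{\varepsilon,\omega(b)\}$. Since $\max\{\varepsilon,\omega(b)\}\le1$, the first statement follows.

If $\|e\|\le cf^\#$, the first statement holds for every $\varepsilon$. Hence $f(t)\le\exp(-(t-t_b)/C)$ for $t\ge t_b$. The speed satisfies $\|\dot w\|\le2f^\#$, so it decays at the same rate after time $t_b+1$. Integrating it and enlarging $C$ proves the second statement. $\blacksquare$

The exponential rate is thus the same for all observations and initial states. They affect only the time $t_b$ at which the exponential bound begins.

### C. Tracking a Moving Observation

**Theorem 3**: *There are constants $c,C$, depending only on $\Phi,\rho,\gamma$, with the following property. Let $b(\cdot)$ be $\nu$-Lipschitz, possibly unbounded, and let $\|e\|\le\delta$, where $\nu+\delta\le c$. Then, from every initial state,*
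$$\operatorname{dist}\big(x(t),X(b(t))\big)\le C\Big(\frac1t+\sqrt\nu+\delta\Big)\qquad\text{for all }t\ge C(1+d_0).$$

Proof: Take $c=c_2$ and fix $t\ge2C_2(1+d_0)$. Let $L=\min\{t/2,\nu^{-1/2}\}$, with $L=t/2$ if $\nu=0$. On $[t-L,t]$, the trajectory solves (5) with the constant observation $b(t)$ and a disturbance of size at most $\delta+C\nu L$.

Lemma 6 and (9) give
$$\operatorname{dist}\big(w(t-L),W(b(t))\big)\le C(1+\nu L)\le C.$$
By (22), $f(t)\le C(1/L+\nu L+\delta)\le C(1/t+\sqrt\nu+\delta)$. Since $d(t)\le C_2$, (27) completes the proof. $\blacksquare$

### D. Discrete and Delayed Implementations

The algorithm in [4] uses the update $w^{k+1}=w^k+\mu F(w^k)$, which its convergence theorem does not cover. Consider more generally a locally absolutely continuous solution of
$$\dot w(t)=\Theta(t)\,F\big(w((t-\tau(t))_+)\big).\tag{32}$$
Here $b$ is constant, $\tau(t)\ge0$ is a measurable delay, and the measurable matrix $\Theta(t)$ models unequal time constants. The linear interpolation of the iterates is the case $\Theta=I$ and $\tau(t)=t-\mu\lfloor t/\mu\rfloor$.

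**Corollary 1**: *There is a constant $\mu_0>0$, depending only on $\Phi,\rho,\gamma$, such that the following hold.*

*(a) For the soft threshold, if $\tau(t)\le\mu_0$ and $\|\Theta(t)-I\|\le\mu_0$, then all conclusions of Theorem 2 hold for (32). In particular, they hold for the iterates with $0<\mu\le\mu_0$ and $t=\mu k$.*

*(b) For the activations of Theorem 1, if $W(b)\ne\emptyset$ and $0<\mu\le\mu_0$, then $\|F(w^k)\|\le Cd_0/(\mu k)$ for all $k\ge1$.*

Proof: Let $\mu_0\le1/2$. For $s\in[(t-\tau(t))_+,t]$, (32) gives $\|\dot w(s)\|\le2f^\#(t)$. Since $F$ is Lipschitz, the disturbance $e=\dot w-F(w)$ satisfies $\|e(t)\|\le C\mu_0f^\#(t)$. This proves (a) for small $\mu_0$.

For (b), assume that $d_0>0$, and let $w^*$ be the equilibrium nearest to $w^0$. Put $\Delta=w-w^*$, and put $E(t)=w^k-w(t)$ on $[\mu k,\mu(k+1))$. By (10), $\dot\Delta=A_D(\Delta+E)$, and $|E(t)|\le C\mu|\Delta(\mu k)|$. By (20),
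$$\sup_{[0,t]}|\Delta|\le|\Delta(0)|+C\mu\sup_{[0,t]}|\Delta|.$$
For small $\mu_0$, both $d$ and $f$ are therefore bounded by $R=Cd_0$. As in the proof of Theorem 2, the halving rule lowers the bound on $f$ from $2^{-j}R$ to $2^{-j-1}R$ in time $1+C_12^j$. Summing these times gives $f(t)\le Cd_0/t$. $\blacksquare$

## V. Examples and Lower Bounds

The following examples use the soft threshold. They apply to every matrix $\Phi$ of rank $m<n$ and to every network in the family (5). Let $\Pi$ be the Euclidean projection onto $\ker\Phi$, and fix a unit vector $b_0\in\mathbb R^m$.

### A. Stability

Let $b=0$, so that $X(b)=\{0\}$. Take $e=0$, $\lambda(0)=0$ and $u(0)\in\ker\Phi$. Then $d_0\le\|u(0)\|$. Since $\Pi\dot u=-\Pi g$ and $\|g\|\le\sqrt n$,
$$\|x(t)\|\ge\|u(0)\|-\sqrt n\,(t+1).$$
Hence the linear term $d_0$ in (2) is necessary. In particular, no bound of the form $Cd_0\exp(-ct)$ holds for all initial states.

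Now take the constant disturbance $e=(v,0)$, with $v\in\ker\Phi$ and $\|v\|>\sqrt n$. Then $v^T\dot u\ge\|v\|(\|v\|-\sqrt n)>0$, and the output diverges. So Theorems 2 and 3 need a smallness condition on the disturbance, although the residual bound (22) does not.

### B. Convergence Time

Let $w(0)=0$ and $e=0$. The network with observation $b(\cdot)$ is the network with observation $0$ and disturbance $(\rho\Phi^Tb,-b)$. Apply (23) with $\bar w=0$, and note that $x=0$ when $\|u\|_\infty\le1$. We obtain a constant $c_4$ such that
$$\max_{s\le t}\Big\|\int_0^sb\Big\|\le c_4\quad\Longrightarrow\quad x(t)=0,\quad\operatorname{dist}\big(x(t),X(b(t))\big)\ge\frac{\|b(t)\|}{\|\Phi\|}.\tag{33}$$

Take $b=\beta b_0$ with $0<\beta\le1$. Then $d_0\le C$, and $\omega(b)$ is comparable to $\beta$. By (33), the error is at least $\beta/\|\Phi\|$ until time $c_4/\beta$. So the waiting time $1/\omega(b)$ is necessary.

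Given $t\ge c_4$, the choice $\beta=c_4/t$ produces an error of at least $c/t$ at time $t$. Hence the term $1/\varepsilon$ in (2) and the term $1/t$ in (3) cannot be improved uniformly in $b$.

Finally, for constant $b$ and $e=0$, (25) gives $f(t)\ge f(0)\exp(-Ct)$. On every nonstationary trajectory, reaching $f\le\varepsilon$ therefore takes time of order at least $\log(1/\varepsilon)$ as $\varepsilon\to0$.

### C. Error Performance

Let $w(0)=0$, $e=0$, $\nu>0$ and
$$b(t)=\sqrt{c_4\nu}\,\cos\big(t\sqrt{\nu/c_4}\big)\,b_0.$$
This observation is $\nu$-Lipschitz, and its integral has norm at most $c_4$. By (33), the output is zero at all times, and
$$\limsup_{t\to\infty}\operatorname{dist}\big(x(t),X(b(t))\big)\ge\frac{\sqrt{c_4\nu}}{\|\Phi\|}.$$
Thus the exponent $1/2$ in Theorem 3 is optimal. By contrast, the tracking error is $O(\nu)$ for strongly contracting dynamics [12].

For the last term of (3), let $b=0$ and $e=(\rho\Phi^Tb',-b')$, with $b'$ scaled so that $\|e\|=\delta$. By Theorem 1, the output converges to a point of $X(b')$. That point has norm at least $\|b'\|/\|\Phi\|\ge c\delta$.

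## VI. Conclusion

We have replaced the qualitative convergence theorem of [4] by a settling-time bound and a tracking bound. They hold for every measurement matrix of full row rank, and none of their terms can be dropped. Convergence to an exact solution persists under small delays, small errors in the time constants, and a small fixed step. These results rest on the finite length of the trajectories of one switched linear system. The same property gives a $1/t$ residual bound for all separable convex penalties.

We have not estimated the constants or the step size $\mu_0$ in terms of the dimension. Whether they can be made polynomial in $n$ for random measurement matrices is left for future work.
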